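\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\UE}{\mathrm{UE}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\arcosh}{arcosh}
\allowdisplaybreaks

\begin{document}

\title{The Price of Removing the Trusted Curator\\ under Hamming Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much privacy is lost when a database with arbitrarily dependent records is released without a trusted curator. Utility is measured by the expected Hamming distance. We show that every $\epsilon$-differentially private curator can be replaced by one round of local randomization and a decoder, with the distortion multiplied by a constant on every database. For binary records, the threshold for the local privacy level is exactly $2\arcosh(e^{\epsilon})$, which is about $\sqrt{8\epsilon}$ for small $\epsilon$. Above it, randomized response suffices. Below it, there are priors on which the curator has vanishing distortion and every interactive local protocol has linear distortion. For a distortion factor $1+\eta$ and an alphabet of size $m$, we find the required local level up to universal constants, simultaneously in $\epsilon$, $\eta$ and $m$. Together with a converse transformation, this gives a square-root law between the global and local privacy-distortion functions of every source set. The replacement is impossible for approximate and R\'enyi differential privacy.
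\end{abstract}

\begin{IEEEkeywords}
Privacy-utility trade-off, differential privacy, local privacy, Hamming distortion, Bhattacharyya distance
\end{IEEEkeywords}

\section{Introduction}

Medical records, location traces and social graphs are often published in sanitized form. Their entries are strongly dependent, and a curator who sees all of them can use this dependence to release an accurate database at a small privacy cost. The curator, however, has to be trusted with the raw data. It is therefore important to know how much this trust is worth.

Differential privacy \cite{DMNS} can be enforced in two frameworks. In the global framework, the curator randomizes the whole database. In the local framework \cite{Warner,KLNRS}, individuals randomize their own records. The two are usually far apart. The error of a count over $n$ individuals grows from a constant to order $\sqrt n$ \cite{BNO}, minimax rates deteriorate \cite{DJW}, and learning parities needs exponentially more samples \cite{KLNRS}. Such gaps can be narrowed by a further trusted resource, such as a shuffler \cite{EFMRTT,CSUZZ} or secretly correlated noise \cite{PACZ}.

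The privacy-utility trade-off (PUT) problem asks for the smallest privacy loss at a given distortion. For Hamming distortion, Wang et al.\ \cite{WYZ} determined the global function up to the largest log-ratio of prior probabilities of neighboring databases. Kalantari et al.\ \cite{KSS} treated a single record whose prior lies in a source set. Zhong and Bu \cite{ZB} studied both frameworks for seven notions of privacy. For source sets containing the uniform prior, they found the same differential privacy-distortion function for a curator and for the parallel composition of local mechanisms. The lower bounds of \cite{WYZ,ZB} become trivial for strongly dependent priors, so they do not limit the advantage of a curator there. In related work, Mir \cite{Mir} observed that optimal rate-distortion channels are exponential mechanisms \cite{MT}, and Boedihardjo et al.\ \cite{BSV} expressed the worst-case error of a curator on a metric space by packing numbers, up to constants.

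In this paper, we compare the two frameworks for every prior, and in fact on every database. The server is allowed to decode the local reports jointly, which costs no privacy. Our contributions are the following.
\begin{enumerate}
\item We show that a local randomizer can replace all $\epsilon$-private curators, at a constant factor in distortion, if its minimum Bhattacharyya distance is larger than $\epsilon$, and cannot if it is smaller (Theorem \ref{thm:exact}). For binary records this gives the exact threshold $\cosh(K/2)=e^{\epsilon}$ for the local level $K$, even when arbitrary interaction is allowed.
\item We prove that the local level needed for a distortion factor $1+\eta$ on an alphabet of size $m$ is, up to universal constants,
\begin{equation}\label{eq:Psi}
\Psi_m(\epsilon,\eta):=\frac{\epsilon}{\eta}+\log\left(1+\min\left\{\frac{\sqrt\epsilon}{\eta},\Big(\frac{m\epsilon}{\eta}\Big)^{1/3}\right\}\right)
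\end{equation}
for all $\epsilon>0$, $0<\eta\le1$ and $m\ge2$ (Theorem \ref{thm:order}). This quantity is independent of $n$ and bounded in $m$.
\item We give a sharp converse transformation (Theorem \ref{thm:conv}) and deduce two-sided bounds between the privacy-distortion functions of any source set. We also show that curators with approximate or R\'enyi privacy cannot be replaced.
\end{enumerate}

Several of our tools are borrowed. The symmetry between a signal and a sample from its posterior is the Nishimori identity; see \cite{LZ,AG} for recent uses of posterior sampling in rate-distortion and coding arguments. For a linear code, the classical union bound compares the Bhattacharyya parameter with the growth of the weight distribution \cite[Lemma 2.2]{SS}, and repetition codes are known to be extremal for bounds in this parameter \cite{Bhatt}. Theorem \ref{thm:exact} can be read as a version of that bound for arbitrary priors, with the existence of a curator in place of the weight distribution. The proof of Theorem \ref{thm:order} uses the chain rule as in pinning arguments \cite{Mon}, and a random code as in channel resolvability \cite{HV}.

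Section \ref{sec:pre} fixes the notation. Section \ref{sec:gl} turns global mechanisms into local ones and proves the matching lower bounds. Section \ref{sec:lg} treats the converse direction, source sets and other notions of privacy. Section \ref{sec:con} concludes, and the Appendix contains the proofs of the technical lemmas.

\section{Preliminaries}\label{sec:pre}

Let $[m]=\{0,\dots,m-1\}$ with $m\ge2$, and let $\X=[m]^n$ be the set of databases. A mechanism is a channel $Q$ from $\X$ to $\X$, and $Q_x=Q(\cdot|x)$. A source set $\mathcal P$ is any set of distributions on $\X$. All alphabets are finite and logarithms are natural. We write $\KL$ for relative entropy, $H_b$ for binary entropy, and $t_+=\max\{t,0\}$.

\subsection{Distortion Measure}

Let $d$ be the Hamming distance. Two databases at distance one are neighbors.

\begin{Def}
The distortion of $Q$ on a database $x$ and under a prior $P$ are, respectively,
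\[
r_Q(x):=\sum_yQ(y|x)\,d(x,y),\qquad D(P,Q):=\sum_xP(x)\,r_Q(x).
\]
\end{Def}

An inequality $r_{Q'}\le Cr_Q$ is always meant for all $x\in\X$. It implies $D(P,Q')\le CD(P,Q)$ for all priors at once.

\subsection{Global and Local Privacy}

\begin{Def}
Let $\epsilon,K>0$.

(1) [Global privacy, \cite{DMNS}] A channel $Q$ on $\X$ is $\epsilon$-private if $Q(y|x)\le e^{\epsilon}Q(y|x')$ for all outputs $y$ and all neighbors $x,x'$.

(2) [Local privacy, \cite{KLNRS,JMNR}] In a protocol, individual $i$ holds $x_i$, and the individuals and the server exchange a bounded number of messages. Each message depends on the earlier messages and on the sender's own record and independent coins. An individual may speak many times. A mechanism is $K$-local if it is a randomized function of the transcript of a protocol whose transcript is $K$-private.

(3) [Randomizer] A randomizer is a channel $W$ on $[m]$ with positive entries. It has level $K$ if $W(z|a)\le e^KW(z|b)$ for all $a,b,z$. A $W$-mechanism applies $W$ independently to every record and passes the $n$ reports to a randomized decoder.
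\end{Def}

If $W$ has level $K$, then every $W$-mechanism is $K$-local and uses one round. We associate with $W$ the numbers
\[
\beta(W):=\min_{a\ne b}\Big(-\log\sum_z\sqrt{W(z|a)W(z|b)}\Big),\qquad \kappa(W):=\max_{a,b}\KL(W_a\|W_b).
\]
The first is its minimum Bhattacharyya distance. Binary randomized response $\RR_K$ \cite{Warner} flips a bit with probability $1/(1+e^K)$. It has $\beta=\log\cosh(K/2)$ and $\kappa=K\tanh(K/2)$. Unary encoding $\UE_h$ \cite{RAPPOR} applies $\RR_h$ to each of the $m$ bits of the indicator vector of the record. It has level $2h$, and
\begin{equation}\label{eq:UE}
\beta(\UE_h)=2\log\cosh(h/2),\qquad \kappa(\UE_h)=2h\tanh(h/2)\le4\beta(\UE_h).
\end{equation}
The inequality follows by differentiating in $h$ and using $h\le\sinh h$.

\begin{Def}
Let $D_G(P,\epsilon)$ and $D_L(P,K)$ be the infima of $D(P,Q)$ over $\epsilon$-private and over $K$-local mechanisms. The global privacy-distortion function $\epsilon_G^*(\mathcal P,D)$ is the infimum of all $\epsilon$ for which some $\epsilon$-private $Q$ satisfies $D(P,Q)\le D$ for every $P\in\mathcal P$. The local function $\epsilon_L^*(\mathcal P,D)$ is defined in the same way with local mechanisms.
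\end{Def}

We call a channel $V$ on $\X$ \emph{$\kappa$-smooth} if $\KL(V_x\|V_{x'})\le\kappa\,d(x,x')$ for all $x,x'$. An $\epsilon$-private channel is $\epsilon$-smooth, and $W^{\otimes n}$ is $\kappa(W)$-smooth. The next two lemmas are standard in substance. Their proofs are in Appendix \ref{app:basic}.

\begin{lem}\label{lem:basic}
(1) Let $Y$ be the output of a $\kappa$-smooth channel with input $X$, let $S$ be independent of $Y$ given $X$, and let $\hat X\in\X$ be a function of $S$. Then $I(X;Y|S)\le\kappa\,\E d(X,\hat X)$.

(2) Let $\mathcal K$ be a compact convex set of mechanisms and $g:\X\to\mathbb R$. If for each prior $P$ some $Q\in\mathcal K$ has $D(P,Q)\le\E_Pg$, then some $Q\in\mathcal K$ has $r_Q\le g$.

(3) If each coordinate of $X$ takes at most two values and $D$ is the least distortion of an estimate of $X$ from $Z$, then $D\le n/2$ and $H(X|Z)\le nH_b(D/n)$.
\end{lem}

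Let $\F_K$ be the set of functions $F(x)=\prod_if_i(x_i)$ on $\X$ with all $f_i\in\{1,e^K\}^m$. It has at most $2^{mn}$ elements.

\begin{lem}[cf.\ \cite{KOV16,BNS,KOV15}]\label{lem:local}
Let $Q$ be $K$-local, with any finite output set.

(1) There are $c(F,y)\ge0$ such that $Q(y|x)=\sum_{F\in\F_K}c(F,y)F(x)$.

(2) $Q$ is $(K^2/2)$-smooth.

(3) On inputs from $\{0,1\}^n$, $Q$ is a post-processing of $\RR_K^{\otimes n}$.
\end{lem}

\section{From Global to Local Privacy}\label{sec:gl}

The priors in the lower bounds below are supported on codes. Mixing them with weight $n^{-2}$ of the uniform prior changes every distortion by at most $1/n$. Hence these bounds also hold under the full-support assumption of \cite{ZB}.

\subsection{Exact Threshold}

\begin{thm}\label{thm:exact}
Let $W$ be a randomizer and $\epsilon>0$.

(1) (Achievability) If $\beta(W)>\epsilon$, then for every $n$ and every $\epsilon$-private mechanism $Q$ there is a $W$-mechanism $Q'$ such that
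\[
r_{Q'}\le\frac{\kappa(W)}{\beta(W)-\epsilon}\,r_Q .
\]

(2) (Converse) If $\beta(W)<\epsilon$, then there are $c>0$ and priors $P_n$, for infinitely many $n$, such that $D_G(P_n,\epsilon)\to0$, whereas $D(P_n,Q')\ge cn$ for every $W$-mechanism $Q'$.
\end{thm}

The proof rests on two lemmas. The first says that the reports carry much information about the database beyond a posterior sample, unless that sample is already accurate.

\begin{lem}\label{lem:replica}
Let $X$ have any prior, let $Z$ be the output of $W^{\otimes n}$ on $X$, and let $X'$ be a fresh sample from the conditional law of $X$ given $Z$. Then
\[
I(X;Z|X')\ge\beta(W)\,\E d(X,X').
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:replica}]
Write $V=W^{\otimes n}$, and let $\nu_{x,x'}$ be the law of $Z$ given $(X,X')=(x,x')$. The triples $(X,X',Z)$ and $(X',X,Z)$ have the same law. Thus $\nu_{x,x'}=\nu_{x',x}$, and the law of $Z$ given $X'=x'$ is $V_{x'}$. It follows that
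\[
I(X;Z|X')=\E\,\KL(\nu_{X,X'}\|V_{X'})=\E\,\KL(\nu_{X,X'}\|V_{X}).
\]
We average the two expressions and apply the log-sum inequality:
\[
I(X;Z|X')=\E\sum_z\nu_{X,X'}(z)\log\frac{\nu_{X,X'}(z)}{\sqrt{V_X(z)V_{X'}(z)}}\ge-\E\log\sum_z\sqrt{V_X(z)V_{X'}(z)} .
\]
The last sum factors over the coordinates, so it is at most $e^{-\beta(W)d(X,X')}$.
\end{proof}

The second lemma decodes a code privately. The usual analysis of the exponential mechanism loses a factor of two in the normalization. We avoid this loss by flattening the weights near the codewords.

\begin{lem}\label{lem:decode}
Let $0<\epsilon'<\epsilon$. Let $\C=\C_n\subset\X$ be codes of minimum distance $\Omega(n)$ with $\sum_{y\in\C}e^{-\epsilon'd(x,y)}\le2$ for all $x\in\X$. Then for large $n$ there are $\epsilon$-private mechanisms $Q$ with $\max_{x\in\C}r_Q(x)\to0$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:decode}]
Put $\gamma=(\epsilon-\epsilon')/3$, $n_0=\lceil\sqrt n\rceil$ and
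\[
\psi(t)=\exp\big(\gamma(n_0-t)-\epsilon'(t-2n_0)_+\big),\qquad S(x)=1+\sum_{y\in\C}\psi(d(x,y)).
\]
On input $x$, select $y\in\C$ with probability $\psi(d(x,y))/S(x)$, and select a failure symbol with probability $1/S(x)$. A failure is then replaced by a fixed database.

Let $\Delta$ be the minimum distance. Apart from one nearest codeword, all codewords are at distance at least $\Delta/2$ from $x$. Since $\psi(t)\le e^{(\gamma+2\epsilon')n_0-\gamma t}e^{-\epsilon't}$, they contribute at most $2e^{(\gamma+2\epsilon')n_0-\gamma\Delta/2}$ to $S(x)$. Therefore, uniformly in $x$,
\[
S(x)=1+\psi(d(x,\C))+o(1).
\]
Between consecutive integers, $\log(1+\psi(t))$ changes by at most $\gamma$ on $[0,2n_0]$, and by at most $\psi(2n_0)=e^{-\gamma n_0}$ on $[2n_0,\infty)$. So $\log S$ changes by at most $\gamma+o(1)$ between neighbors, while $\log\psi(d(x,y))$ changes by at most $\gamma+\epsilon'$. The privacy loss is at most $\epsilon'+2\gamma+o(1)\le\epsilon$. Finally, $\psi(0)=e^{\gamma n_0}$ gives $r_Q(x)\le2ne^{-\gamma n_0}$ for $x\in\C$.
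\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Write $\beta=\beta(W)$ and $\kappa=\kappa(W)$.

(1) Fix a prior $P$. Take $X,Z,X'$ as in Lemma \ref{lem:replica}, and let $Y$ be the output of $Q$ on $X$, so that $Y-X-Z-X'$ is a Markov chain. Then
\[
I(X;Z|X',Y)\le I(X;Z,X'|Y)=I(X;Z|Y).
\]
Lemma \ref{lem:replica}, the chain rule, and two applications of Lemma \ref{lem:basic}(1) give
\begin{align*}
\beta\,\E d(X,X')&\le I(X;Y,Z|X')\\
&\le I(X;Y|X')+I(X;Z|Y)\\
&\le\epsilon\,\E d(X,X')+\kappa\,\E d(X,Y).
\end{align*}
So the $W$-mechanism that outputs $X'$ has distortion at most $\kappa D(P,Q)/(\beta-\epsilon)$. The $W$-mechanisms form a compact convex set, and Lemma \ref{lem:basic}(2) removes the dependence on $P$.

(2) Let the symbols $a,b$ attain $\beta$, and fix $\epsilon'\in(\beta,\epsilon)$. We use a concatenated code.

2.1) \emph{Inner code.} Let $w_0=a^\ell b^\ell$ and $w_1=b^\ell a^\ell$. Let $q$ be the probability, on input $w_0$, that the $2\ell$ reports are at least as likely under $w_1$ as under $w_0$. By exchanging the two halves, the same value is obtained with $w_0$ and $w_1$ interchanged. The log-likelihood ratio is a sum of $\ell$ i.i.d.\ terms with moment generating function
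\[
t\mapsto\Big(\sum_zW(z|a)^{1-t}W(z|b)^t\Big)\Big(\sum_zW(z|a)^tW(z|b)^{1-t}\Big).
\]
This function is convex and symmetric about $t=1/2$, so its minimum is $e^{-2\beta}$. By Cram\'er's theorem, $q=e^{-2\ell\beta+o(\ell)}$. Hence we may fix $\ell$ such that $\theta:=e^{-2\ell\epsilon'}\le q/12$.

2.2) \emph{Outer code.} If $C$ is the kernel of a uniformly random $\lfloor qN/2\rfloor\times N$ binary matrix, and $|u|$ denotes Hamming weight, then
\[
\E\sum_{u\in C\setminus\{0\}}\theta^{|u|}\le2^{-\lfloor qN/2\rfloor}(1+\theta)^N\le2e^{-qN/4}.
\]
Fix a $C$ for which the sum obeys this bound. Let $\C$ consist of the strings $w_{u_1}\cdots w_{u_N}$ with $u\in C$, let $n=2\ell N$, and let $P_n$ be uniform on $\C$. Each single term of the sum obeys the bound, so $\C$ has minimum distance $\Omega(n)$.

2.3) \emph{The curator.} Identify $\{a,b\}$ with $\mathbb F_2$ in each coordinate so that $w_0\cdots w_0$ is zero. Then $\C$ is linear, and Poisson summation gives, for $x\in\{a,b\}^n$,
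\[
\sum_{y\in\C}e^{-\epsilon'd(x,y)}=\frac{|\C|}{2^n}\sum_{v\in\C^\perp}(-1)^{v\cdot x}(1-e^{-\epsilon'})^{|v|}(1+e^{-\epsilon'})^{n-|v|}.
\]
This is largest at $x=0$, where it equals $\sum_{u\in C}\theta^{|u|}\le2$ for large $N$. The bound extends to all $x\in\X$, since replacing a symbol outside $\{a,b\}$ by $a$ does not increase any distance to a codeword. Lemma \ref{lem:decode} yields $D_G(P_n,\epsilon)\to0$.

2.4) \emph{The decoder.} Let $X\sim P_n$ and let $Z$ be the reports. Let $E$ be the set of blocks in which the wrong inner word is at least as likely as the true one. Then $\E|E|=qN$. At least $2^{|E|-qN/2}$ words of $C$ are supported in $E$. Adding any of them to the outer word of $X$ gives a codeword whose posterior probability is at least that of $X$. Thus
\[
H(X|Z)=-\E\log P_n(X|Z)\ge\E\big(|E|-qN/2\big)\log2=\frac{q\log2}{4\ell}\,n .
\]
Lemma \ref{lem:basic}(3) completes the proof.
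\end{proof}

\begin{cor}\label{cor:threshold}
Let $K_c(\epsilon):=2\arcosh(e^\epsilon)$.

(1) (Binary records) If $m=2$ and $K>K_c(\epsilon)$, then for every $\epsilon$-private $Q$ some $\RR_K$-mechanism $Q'$ satisfies
\[
r_{Q'}\le\frac{K\tanh(K/2)}{\log\cosh(K/2)-\epsilon}\,r_Q.
\]

(2) (Interactive protocols) If $m\ge2$ and $K<K_c(\epsilon)$, then there are priors with $D_G(P_n,\epsilon)\to0$ and $D_L(P_n,K)=\Omega(n)$.

(3) (General alphabets) The largest $\beta(W)$ among randomizers of level $K$ on $[m]$ is
\[
\beta_m(K)=-\log\Big(1-\max_{1\le j<m}\theta_j\Big),\qquad\theta_j=\frac{j(m-j)(e^{K/2}-1)^2}{(m-1)(je^K+m-j)} .
\]
Hence $\beta_m(K)=\epsilon$ is the exact threshold when all individuals use the same randomizer, fixed in advance.
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Parts (1) and (2) follow from Theorem \ref{thm:exact} for $\RR_K$ and Lemma \ref{lem:local}(3). For $m>2$ in (2), map all symbols outside $\{0,1\}$ to $0$, both in the input of the curator and in the output of the local mechanism.

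For (3), the case $n=1$ of Lemma \ref{lem:local}(1) shows that $W$ is a post-processing of a channel whose columns are multiples of vectors in $\{1,e^K\}^m$. Post-processing does not increase $\beta$, so we may assume that $W$ has this form. If a column $f$ has $j$ large entries, the average of $\frac12(\sqrt{f(a)}-\sqrt{f(b)})^2$ over $a\ne b$ equals $\theta_j$ times the mean of $f$. The column means sum to one. Thus the average of $1-\sum_z\sqrt{W(z|a)W(z|b)}$ over $a\neq b$ is at most $\max_j\theta_j$. Equality holds for every pair when $W$ is the subset selection randomizer \cite{YB}, whose columns are all the vectors with $j$ large entries, equally weighted, for the best $j$.
\end{proof}

\subsection{Nearly Equal Distortion}

A large constant factor says little when the curator already errs on a sizable fraction of the records. We now ask for a factor $1+\eta$. Recall $\Psi_m$ from \eqref{eq:Psi}.

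\begin{thm}\label{thm:order}
Let $m\ge2$, $\epsilon>0$ and $0<\eta\le1$.

(1) (Achievability) Let $W$ send two independent $\UE_h$ reports, where $h=10^4\,\Psi_m(\epsilon,\eta)$, so that $W$ has level $4h$. For every $n$ and every $\epsilon$-private $Q$ there is a $W$-mechanism $Q'$ with $r_{Q'}\le(1+\eta)r_Q$.

(2) (Converse) If $0<K\le10^{-3}\,\Psi_m(\epsilon,\eta)$, then $D_L(P,K)>(1+\eta)D_G(P,\epsilon)$ for some $n$ and some prior $P$ on $[m]^n$.
\end{thm}

We first state two lemmas, which are proved in Appendices \ref{app:letter} and \ref{app:plant}. The first concerns one record. It shows that a guess $Y$ can beat the best decoder only by carrying information about the report.

\begin{lem}\label{lem:letter}
Let $p=1/(1+e^h)$, $\rho=1-2p$ and $\sigma=p^{1/6}$. Suppose that $t>0$ and $0\le\zeta\le1/2$ satisfy
\begin{equation}\label{eq:cond}
20\sigma(e^t-1)\le\rho\,(\zeta+\rho/m).
\end{equation}
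Let $X,Y\in[m]$ be jointly distributed, let $a$ be a most likely value of $X$, and let $Z$ be the output of $\UE_h$ on $X$, independent of $Y$ given $X$. Then some estimate $\hat X(Z)$ satisfies
\[
\Pr[\hat X\ne X]\le\Pr[Y\ne X]+\frac{I(Y;Z)}{\rho t}+\zeta\Pr[Y\ne a].
\]
\end{lem}

The second lemma plants a structure that a curator can find and a local protocol cannot.

\begin{lem}\label{lem:plant}
Let $A,A'$ be independent with law $\mu$ on $[m]^\ell$. Put $w=\E d(A,0^\ell)$, $w'=\E d(A,A')$ and $\chi=\Pr[A=A']$. Let $B>0$ and $\phi,\lambda\in(0,1]$, and assume the following.

(c1) For each $F\in\F_K$ on $[m]^\ell$, we have $F(x)\le e^BF(x')$ on the support of $\mu$, and $0$ is a most likely value of every coordinate under the law proportional to $\mu F$.

(c2) $\chi\le\min\{2/3,e^{-25B}\}$.

(c3) $R:=\phi\log\big(1+\lambda^2(e^B-1)^2\big)<\epsilon/100$.

Then there are priors $P_N$ on $[m]^{\ell N}$ such that, as $N\to\infty$,
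\[
D_L(P_N,K)\ge Nw-o(N),\qquad D_G(P_N,\epsilon)\le N\big((1-\phi)w+\phi(1-\lambda)w'\big)+o(N).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Write $\Psi=\Psi_m(\epsilon,\eta)=s+\log(1+\omega)$, where $s=\epsilon/\eta$ and $\omega=\min\{\sqrt\epsilon/\eta,(ms)^{1/3}\}$.

(1) Take $\rho=\tanh(h/2)$ and $\sigma\le e^{-h/6}$ as in Lemma \ref{lem:letter}, and set $t=16s/\rho$ and $\zeta=\eta/18$.

1.1) \emph{The parameters.} Since $\omega\ge\min\{\epsilon^{1/2},\epsilon^{1/3}\}$, we have $\Psi\ge(\epsilon+\sqrt\epsilon)/2$. Also,
\begin{equation}\label{eq:arcosh}
\arcosh(e^\epsilon)=\epsilon+\log\big(1+\sqrt{1-e^{-2\epsilon}}\big)\le\epsilon+\sqrt{2\epsilon}.
\end{equation}
Hence $\beta(\UE_h)\ge2\epsilon$. Next, $1/\rho\le1+2/h$, $s\le\Psi$ and $\omega\le\Psi e^\Psi$. Using $h+2\le72e^{h/72}$, we obtain
\[
t\le\frac{16(h+2)}{10^4}\le1+\frac h{12},\qquad\frac\omega\rho\le\frac{(h+2)e^{h/10^4}}{10^4}\le0.0072\,e^{h/36}.
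\]
By the definition of $\omega$, the number $s$ equals $\eta\omega^2$ or $\omega^3/m$. So $s\le0.0072^2e^{h/12}\rho^2(\eta+\rho/m)$, and
\[
20\sigma(e^t-1)\le\frac{320s}{\rho}e^{t-h/6}\le320e\cdot0.0072^2\rho\,(\eta+\rho/m)\le\frac{\rho\,(\eta+\rho/m)}{18}.
\]
This proves \eqref{eq:cond}.

1.2) \emph{The first report.} Fix a prior $P$. Let $X\sim P$, let $Y$ be the output of $Q$, and put $D=D(P,Q)$. Let $Z^0,Z^1$ be the two vectors of reports, with $Y,Z^0,Z^1$ independent given $X$. By Theorem \ref{thm:exact}(1) and \eqref{eq:UE}, the best estimate of $X$ from $Z^0$ has distortion at most $8D$. Put $S_i=(Z^0,Z^1_1,\dots,Z^1_{i-1})$. The chain rule, data processing and Lemma \ref{lem:basic}(1) give
\[
\sum_iI(Y_i;Z_i^1|S_i)\le I(Y;Z^1|Z^0)\le I(Y;X|Z^0)\le8\epsilon D .
\]

1.3) \emph{The second report.} Let $a_i$ be a most likely value of $X_i$ given $S_i$. As $S_i$ contains $Z^0$, we have $\sum_i\Pr[X_i\ne a_i]\le8D$, and so $\sum_i\Pr[Y_i\ne a_i]\le9D$. Apply Lemma \ref{lem:letter} to $(X_i,Y_i,Z_i^1)$ conditionally on $S_i$, average over $S_i$, and sum over $i$. The resulting decoder has distortion at most
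\[
D+\frac{8\epsilon D}{\rho t}+9\zeta D=(1+\eta)D .
\]
Lemma \ref{lem:basic}(2) gives the bound on every database.

(2) It suffices to satisfy the hypotheses of Lemma \ref{lem:plant} with $w>0$ and
\begin{equation}\label{eq:gain}
\phi\big(1-(1-\lambda)w'/w\big)\ge\eta,
\end{equation}
because then $(1+\eta)D_G\le(1-\eta^2)Nw+o(N)<D_L$ for large $N$. Observe that
\[
\log(1+\omega)\le\tfrac13\log m+\log(1+s^{1/3})\le\tfrac43\log m+s .
\]
Thus $1000K\le\Psi\le2s+\frac43\min\{\log(1+\omega),\log m\}$, and one of the following cases occurs.

Case I. $K<s/400$. Let $\ell=\lceil2e^{50K}\rceil$, let $\mu$ be uniform on the $\ell$ unit vectors of $\{0,1\}^\ell$, and take $B=2K$, $\lambda=1$, $\phi=\eta$. At the $j$th unit vector, $F$ is proportional to $f_j(1)/f_j(0)\in[e^{-K},e^K]$. Under the law proportional to $\mu F$, each coordinate therefore equals $1$ with probability at most $e^{2K}/\ell\le1/2$. This proves (c1). Moreover, $\chi=1/\ell$ and $R\le4K\eta<\epsilon/100$, and \eqref{eq:gain} holds with equality.

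Case II. $K\le\frac1{30}\min\{\log(1+\omega),\log m\}$. Then $k:=e^K-1\le\omega/30$. Take $\ell=1$, $B=K$ and
\[
\mu(0)=\frac{1+k}{m+k},\quad\mu(j)=\frac1{m+k}\ \ (j\ne0),\quad\lambda=\min\Big\{1,2\eta+\frac{2k}m\Big\},\quad\phi=\min\Big\{1,\frac{2\eta}\lambda\Big\}.
\]
Condition (c1) holds since $\mu(0)=e^K\mu(j)$. Condition (c2) follows from $\chi\le e^K/m\le\min\{2^{-29/30},e^{-29K}\}$. For (c3),
\[
R\le\phi\lambda^2k^2\le2\eta\lambda k^2\le4\eta^2k^2+\frac{4\eta k^3}m\le\frac{4\epsilon}{30^2}+\frac{4\epsilon}{30^3}<\frac\epsilon{100}.
\]
If $\lambda=1$, then \eqref{eq:gain} is clear. Otherwise $\phi=2\eta/\lambda$. Since $w'\le1-1/m=(1+k/m)w$, we have $1-(1-\lambda)w'/w\ge\lambda-k/m\ge\lambda/2$, and \eqref{eq:gain} follows.
\end{proof}

\subsection{Illustration of Results}

Table \ref{tab} lists the threshold $K_c(\epsilon)$ together with $4\arcosh(e^{\epsilon/2})$, the level above which unary encoding has $\beta>\epsilon$. By Theorem \ref{thm:exact} and Corollary \ref{cor:threshold}, the threshold for interactive protocols lies between these two values for every alphabet. Their ratio is at most $\sqrt2$, because $t\mapsto\log\cosh\sqrt t$ is concave.

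\begin{table}[h]
\centering
\caption{Local privacy levels at which an $\epsilon$-private curator can be replaced}\label{tab}
\begin{tabular}{l|ccc}
$\epsilon$&$0.01$&$0.1$&$1$\\\hline
Exact threshold for $m=2$&$0.283$&$0.909$&$3.315$\\
Upper bound on the threshold for every $m$&$0.400$&$1.275$&$4.340$
\end{tabular}
\end{table}

For binary records, Theorem \ref{thm:order} has three regimes. The required level is of order $\sqrt\epsilon/\eta$ for $\epsilon\le\eta^4$, of order $(\epsilon/\eta)^{1/3}$ for $\eta^4\le\epsilon\le\eta$, and of order $\epsilon/\eta$ for $\epsilon\ge\eta$. The cube root comes from the term $\rho/m$ in \eqref{eq:cond}, which is what the decoder gains by using an individual's own report to break a near tie.

\section{From Local to Global Privacy}\label{sec:lg}

\subsection{Privacy Amplification}

The lower bounds above use special priors. We next show that a curator can pass from level $K$ to a level of order $K^2$ for every local mechanism.

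\begin{thm}\label{thm:conv}
Let $K>0$ and $0<\eta\le1$. For every $K$-local $Q$ there is a $\min\{K,2K^2/\eta\}$-private $Q'$ with $r_{Q'}\le(1+\eta)r_Q$. For all $K$, $\eta$ and $m$, this level is optimal up to a universal constant.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
The mechanism $Q$ is itself $K$-private. For the other bound, put $\kappa=K^2/2$ and $\Lambda=\kappa(1+\eta)/\eta\le K^2/\eta$. Fix a prior and choose a mechanism $X\mapsto V$ that minimizes $I(X;V)+\Lambda\,\E d(X,V)$. We have $I(X;V)=\min_\nu\E\,\KL(P_{V|X}\|\nu)$. So the Gibbs variational principle lets us take the minimizer proportional to $\nu(v)e^{-\Lambda d(x,v)}$ for all $x\in\X$, and this mechanism is $2\Lambda$-private \cite{MT,Mir}. Let $Y$ be the output of $Q$, independent of $V$ given $X$. By minimality and Lemmas \ref{lem:local}(2) and \ref{lem:basic}(1),
\[
\Lambda\big(\E d(X,V)-\E d(X,Y)\big)\le I(X;Y)-I(X;V)\le I(X;Y|V)\le\kappa\,\E d(X,V).
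\]
Hence $\E d(X,V)\le(1+\eta)\E d(X,Y)$. Now apply Lemma \ref{lem:basic}(2) to the set of $2\Lambda$-private mechanisms.

For optimality, let $n$ be odd and let $P$ be uniform on $\{0^n,1^n\}$. For an $\epsilon$-private mechanism, the error probabilities $e_0,e_1$ of a coordinate on the two inputs satisfy $e_0\ge e^{-n\epsilon}(1-e_1)$ and $e_1\ge e^{-n\epsilon}(1-e_0)$. Therefore $D_G(P,\epsilon)\ge n/(1+e^{n\epsilon})\ge\frac n2e^{-n\epsilon}$.

On the other hand, a majority vote over the $\RR_K$ reports errs with probability at most $\frac12e^{-cK\sqrt n}$ for a universal $c>0$. If $K\sqrt n\ge1$, this follows from the Bhattacharyya bound $\frac12\cosh(K/2)^{-n}$. If $K\sqrt n<1$, the derivative of the error in the flip probability $p$ is $n\binom{n-1}{(n-1)/2}(p(1-p))^{(n-1)/2}$. This is $\Omega(\sqrt n)$ on the interval $[1/(1+e^K),1/2]$, whose length is $\Omega(K)$, and the bound follows again.

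Let $n$ be the least odd integer with $cK\sqrt n\ge2\eta$. To be within a factor $1+\eta$ of the majority vote, a curator needs $n\epsilon\ge cK\sqrt n/2$. This gives $\epsilon=\Omega(\min\{K,K^2/\eta\})$.
\end{proof}

\subsection{Arbitrary Source Sets}

Our transformations hold on every database. Theorems \ref{thm:exact}, \ref{thm:order} and \ref{thm:conv}, with \eqref{eq:UE} and \eqref{eq:arcosh}, therefore apply directly to the PUT problem.

\begin{cor}\label{cor:put}
Let $\mathcal P$ be any source set, and let $D,\epsilon,K>0$ and $0<\eta\le1$.

(1) If $\epsilon_G^*(\mathcal P,D)\le\epsilon$, then
\[
\epsilon_L^*(\mathcal P,8D)\le4\epsilon+4\sqrt{2\epsilon},\qquad\epsilon_L^*(\mathcal P,(1+\eta)D)\le4\cdot10^4\,\Psi_m(\epsilon,\eta).
\]

(2) If $\epsilon_L^*(\mathcal P,D)\le K$, then $\epsilon_G^*(\mathcal P,(1+\eta)D)\le\min\{K,2K^2/\eta\}$.

In particular, there is a universal constant $C$ such that, whenever $\epsilon_G^*(\mathcal P,D/2)\le1$,
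\[
\sqrt{\epsilon_G^*(\mathcal P,2D)/2}\ \le\ \epsilon_L^*(\mathcal P,D)\ \le\ C\sqrt{\epsilon_G^*(\mathcal P,D/2)} .
\]
\end{cor}

\subsection{Other Notions of Privacy}

Two further divergence-based notions are considered in \cite{ZB}: approximate differential privacy and R\'enyi differential privacy \cite{Mironov}. Under either of them, no fixed local level can replace the curator.

\begin{prop}\label{prop:relaxed}
There are priors $P_n$ on $\{0,1\}^n$ and mechanisms $Q_n$ with $D(P_n,Q_n)\le1$ such that the following hold as $n\to\infty$.

(1) For each fixed $\alpha>1$, the order-$\alpha$ R\'enyi divergence between the outputs of $Q_n$ on neighbors is uniformly $o(1)$. By Pinsker's inequality, $Q_n$ is also $(0,o(1))$-differentially private.

(2) For each fixed $K$, $D_L(P_n,K)\ge n/(1+e^K)-o(n)$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:relaxed}]
Let $n_0=\lceil\sqrt n\rceil$. A greedy choice gives a code $\C$ with minimum distance greater than $2n_0$ and at least $2^n(n+1)^{-2n_0}$ words. Let $P_n$ be uniform on $\C$. For the output $Z$ of $\RR_K^{\otimes n}$ and $p=1/(1+e^K)$, we have $I(X;Z)\le n(\log2-H_b(p))$. Thus $H(X|Z)\ge nH_b(p)-o(n)$, and Lemmas \ref{lem:local}(3) and \ref{lem:basic}(3) give (2).

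Put $\gamma=n^{-1/4}$, $u_0=-\log n$ and $u_{j+1}=u_j+\gamma(1+(u_j)_+)$. The first index $J$ with $u_J\ge n$ is $O(n^{1/4}\log n)$, so $J<n_0$ for large $n$. Let $q_j=1/(1+e^{u_j})$ for $j\le J$, and $q_j=0$ for $j>J$. The mechanism $Q_n$ outputs the nearest codeword with probability $q_{d(x,\C)}$, and a uniform string otherwise. Its distortion on $\C$ is at most $n(1-q_0)\le1$.

Two neighbors with different output laws have the same nearest codeword, at distances $j$ and $j+1$ with $j\le J$. If $j=J$, their likelihood ratio is $1+O(2^ne^{-n})$. If $j<J$, data processing reduces the problem to Bernoulli laws with parameters $q_j$ and $q_{j+1}$. Their log-likelihood ratio is at most $u_{j+1}-u_j$ in absolute value, which is at most $\gamma+\sqrt\gamma$ when $u_j\le\gamma^{-1/2}$. When $u_j>\gamma^{-1/2}$, both parameters are at most $e^{-u_j}$. In either order, the sum that defines the R\'enyi divergence is then at most
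\[
e^{-u_j+2(\alpha-1)\gamma u_j}+(1-e^{-u_j})^{1-\alpha}=1+o(1).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}

Under Hamming distortion and pure differential privacy, the advantage of a trusted curator is bounded independently of the database size, the alphabet and the dependence among the records. We found the exact local level at which a curator of binary data can be replaced, and the sharp order of this level for every distortion factor $1+\eta\le2$ and every alphabet. In both results a single round attains the bound that holds for all interactive protocols.

Some questions remain. Our decoders use posterior distributions and a minimax argument, and we make no claim about their running time. We have not decided the boundary case $\beta(W)=\epsilon$, and the constants in Theorem \ref{thm:order} are not optimized. For $m\ge3$, the threshold is exact for a common randomizer, but for general protocols it is determined only within a factor $\sqrt2$.

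\appendices

\section{Basic Properties of Mechanisms}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(1) If $V$ is the channel, then
\[
I(X;Y|S)=\E\,\KL(V_X\|V_{\hat X})-\E\,\KL(P_{Y|S}\|V_{\hat X})\le\kappa\,\E d(X,\hat X).
\]
(2) Apply von Neumann's minimax theorem to $D(P,Q)-\E_Pg$, which is affine in each of $P$ and $Q$.

(3) Let $e_i\le1/2$ be the least error probability for $X_i$ given $Z$. By Fano's inequality and concavity, $H(X|Z)\le\sum_iH_b(e_i)\le nH_b(D/n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
(1) The coins of different parties are independent. So the probability of a transcript $\tau$ has the form $c_\tau\prod_if_{i,\tau}(x_i)$. If $\tau$ can occur, privacy forces each $f_{i,\tau}$ to be positive with ratios at most $e^K$. After scaling, it lies in the cube $[1,e^K]^m$ and is a convex combination of the vertices. Expanding the product and applying the output rule of the server proves the claim.

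(2) The channel $T(F,y|x)=c(F,y)F(x)$ is $K$-private, and $Q$ is its marginal. Let $x^{(i)}$ be $x$ with $x_i$ replaced by $x_i'$. Then $F(x)/F(x')=\prod_iF(x)/F(x^{(i)})$, so
\[
\KL(Q_x\|Q_{x'})\le\KL(T_x\|T_{x'})=\sum_{i:\,x_i\ne x_i'}\KL(T_x\|T_{x^{(i)}}).
\]
Two distributions whose likelihood ratio lies in $[e^{-K},e^K]$ have relative entropy at most $K^2/2$ \cite{BS}.

(3) On $\{0,1\}$, each factor of $F$ is a nonnegative combination of the two columns of $\RR_K$. Hence $Q(y|x)=\sum_zc'(z,y)\RR_K^{\otimes n}(z|x)$ with $c'\ge0$. Summing over $y$ and using the invertibility of the matrix $\RR_K^{\otimes n}$ gives $\sum_yc'(z,y)=1$ for every $z$.
\end{proof}

\section{Decoding a Single Record}\label{app:letter}

\begin{proof}[Proof of Lemma \ref{lem:letter}]
Let $\pi$ be the law of $X$, let $I=I(Y;Z)$, and let $w=\Pr[Y\ne a]$. For coefficients $u_y,v\in[0,1]$, define
\[
f(y,z)=\one\{y\ne a\}(u_yz_y-vz_a),\qquad J=\E\big[\one\{Y\ne a\}\big(u_Y\one\{X=Y\}-v\one\{X=a\}\big)\big].
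\]
Let $\E_0$ denote expectation under the product of the laws of $Y$ and $Z$. Since $\E[Z_b|X,Y]=p+\rho\one\{X=b\}$,
\[
\E f-\E_0f=\rho J-\rho\,\E\big[\one\{Y\ne a\}(u_Y\pi(Y)-v\pi(a))\big].
\]
As $f\le1$, we have $e^{tf}\le1+tf+(e^t-1-t)f^2$, and $e^t-1-t\le t(e^t-1)/2$. The Donsker--Varadhan inequality $t\E f\le I+\log\E_0e^{tf}$ thus gives $\E f-\E_0f\le I/t+\frac12(e^t-1)\E_0f^2$. Using $f^2\le\one\{y\ne a\}(u_y^2z_y+v^2z_a)$, we arrive at
\begin{equation}\label{eq:J}
J\le\frac I{\rho t}+w\max_{y\ne a}\Big\{u_y\pi(y)-v\pi(a)+\frac{e^t-1}{2\rho}\big(2p+u_y^2\pi(y)+v^2\pi(a)\big)\Big\}.
\end{equation}

Case I. $\pi(a)\le\sigma$. Let $b$ be a most likely symbol other than $a$. Consider the rule that outputs $b$ if $(z_a,z_b)=(0,1)$ and outputs $a$ otherwise. Let $\hat X$ be the better of this rule and the constant $a$. Then
\[
\Pr[\hat X=X]=\pi(a)+G,\qquad G=\big(\pi(b)(1-p)^2-\pi(a)p^2\big)_+ .
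\]
Since $\pi(b)\le\pi(a)$,
\[
\pi(b)-\pi(a)-G\le\pi(a)\big(p^2-(1-p)^2\big)=-\rho\pi(a)\le-\rho/m .
\]
Take $u_y=v=1$, so that $J=\Pr[Y=X]-\pi(a)$. The last parenthesis in \eqref{eq:J} is at most $4\sigma$. By \eqref{eq:cond} and $G\ge wG$,
\[
\Pr[Y=X]-\Pr[\hat X=X]=J-G\le\frac I{\rho t}+w\Big(\pi(b)-\pi(a)-G+\zeta+\frac\rho m\Big)\le\frac I{\rho t}+\zeta w .
\]

Case II. $\pi(a)>\sigma$. Let $H=\{y\ne a:\pi(y)\ge\sigma^3\}$. Let $\hat X$ be the first $y\in H$ with $z_y=1$, or $a$ if there is none. Given any value of $X$ in $H\cup\{a\}$, an error requires a flipped bit in $H$. This has probability at most $|H|p\le\sigma^3\pi(H)$. Hence
\[
\Pr[\hat X=X]\ge\pi(a)+(1-\sigma^3)\pi(H).
\]
Take $u_y=\sigma^3$ for $y\in H$, $u_y=1$ for $y\notin H$, and $v=\sigma^2/\pi(a)\le1$. Then
\[
\Pr[Y=X]-\Pr[\hat X=X]\le\Pr[X=Y\ne a]-\Pr[X=a\ne Y]-(1-\sigma^3)\Pr[X=Y\in H]\le J .
\]
For all $y\ne a$ we have $u_y\pi(y)\le\sigma^3$, and the last parenthesis in \eqref{eq:J} is at most $4\sigma^3$. By \eqref{eq:cond} and $\zeta+\rho/m\le1$, the maximum in \eqref{eq:J} is at most $\sigma^3-\sigma^2+\sigma^2/10$. This is negative, because $\sigma\le2^{-1/6}<0.9$. So $J\le I/(\rho t)$.
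\end{proof}

\section{Planted Priors}\label{app:plant}

\begin{proof}[Proof of Lemma \ref{lem:plant}]
A database consists of $N$ blocks of length $\ell$, and $n=\ell N$. Call the first $\lfloor\phi N\rfloor$ blocks active. A \emph{center} is a string $U\sim\mu^N$. Given $U=u$, a \emph{satellite} $X$ has independent blocks. An active block is copied from $u$ with probability $\lambda$ and is drawn afresh from $\mu$ otherwise. An inactive block is always drawn afresh. Thus $X\sim\mu^N$.

Draw $M=\lceil N^4e^{2RN}\rceil$ independent centers $U_j$. For each of them, draw a list $\C_j$ of $M'=\lceil N^2e^{2BN}\rceil$ conditionally independent satellites. Let $P_N$ be the empirical distribution of all $MM'$ satellites. We show that both bounds hold with probability tending to one.

(1) \emph{The curator.} Two satellites of different centers are independent. They differ in at most $N/25$ blocks with probability at most
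\[
e^{NH_b(1/25)}\chi^{24N/25}\le\chi^{N/2}\le e^{-12.5BN}.
\]
Here we used (c2) and $H_b(1/25)<0.17<0.46\log(3/2)$. Since $R\le2B$, the number of pairs is at most $e^{12BN+o(N)}$. So with high probability all such pairs are at distance greater than $N/25$.

Let $\hat U_j$ be $U_j$ with its inactive blocks set to zero. The curator selects $j$ with probability proportional to $e^{-\epsilon d(x,\C_j)/2}$ and outputs $\hat U_j$. This mechanism is $\epsilon$-private \cite{MT}. On a satellite it selects a wrong center with probability at most $Me^{-\epsilon N/50}$, which is $o(1)$ by (c3). The distance from a satellite to its own $\hat U_j$ has mean $N((1-\phi)w+\phi(1-\lambda)w')+O(1)$ and variance $O(N)$. The same is true of the average over all satellites. Chebyshev's inequality gives the bound on $D_G$.

(2) \emph{Local mechanisms.} Let $Q$ be $K$-local, with coefficients $c(F,y)$ from Lemma \ref{lem:local}(1). The law proportional to $\mu^NF$ is a product over the blocks. By (c1), $\E[F(X)d(X,y)]\ge\E[F(X)d(X,0^n)]$ for all $F$ and $y$. Summing with the weights $c(F,y)$ gives
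\begin{equation}\label{eq:ideal}
D(\mu^N,Q)\ge Nw .
\end{equation}
We transfer this bound to $P_N$, uniformly in $Q$.

2.1) \emph{A finite family of functions.} Put $\bar F=\E F(X)$ and
\[
\xi(F,y)=c(F,y)\bar F,\qquad g_{F,y}(x)=\frac{F(x)\,d(x,y)}{n\bar F},\qquad L_F(u)=\frac{\E[F(X)|U=u]}{\bar F}.
\]
Then $\xi$ is a probability vector and $r_Q/n=\sum_{F,y}\xi(F,y)g_{F,y}$. The functions $g_{F,y}$ do not depend on $Q$, and there are $e^{O(N)}$ of them. On the support of $\mu^N$ they take values in $[0,e^{BN}]$. Their conditional means $\bar g_{F,y}(u)=\E[g_{F,y}(X)|U=u]$ lie in $[0,L_F(u)]$.

Let $T=Ne^{RN}$. We apply Hoeffding's inequality first to the satellites given the centers, and then to the centers. Each of the following inequalities fails with probability at most $e^{-2N^{3/2}}$:
\begin{align*}
\E_{P_N}g_{F,y}&\ge\frac1M\sum_j\bar g_{F,y}(U_j)-N^{-1/4},\\
\frac1M\sum_j\min\{\bar g_{F,y}(U_j),T\}&\ge\E\min\{\bar g_{F,y}(U),T\}-N^{-1/4}.
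\end{align*}
With high probability they hold for all $(F,y)$. Since $\min\{\bar g_{F,y},T\}\ge\bar g_{F,y}-L_F^2/T$, we then have, for every $K$-local $Q$,
\begin{equation}\label{eq:transfer}
\frac{D(P_N,Q)}n\ge\frac{D(\mu^N,Q)}n-2N^{-1/4}-\frac1T\,\E\sum_{F,y}\xi(F,y)L_F(U)^2 .
\end{equation}

2.2) \emph{The second moment.} We use the device of multiplicative systems \cite{Azuma}. Fix $u$ in the support of $\mu^N$, and let $F_i$ be the factor of $F$ on block $i$. Then
\[
L_F(u)=\prod_{i\text{ active}}(1+\theta_{F,i}),\qquad\theta_{F,i}=\lambda\Big(\frac{F_i(u_i)}{\E_\mu F_i}-1\Big),\qquad|\theta_{F,i}|\le\theta:=\lambda(e^B-1).
\]
Let $S$ be a set of active blocks. Average the identity $\sum_{F,y}c(F,y)F(x)=1$ over a satellite of $u$ for which only the blocks in $S$ are treated as active. This gives $\sum_{F,y}\xi(F,y)\prod_{i\in S}(1+\theta_{F,i})=1$. By inclusion--exclusion, $\sum_{F,y}\xi(F,y)\prod_{i\in S}\theta_{F,i}=0$ for every nonempty $S$. Consequently,
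\[
\sum_{F,y}\xi(F,y)L_F(u)^2\le\sum_{F,y}\xi(F,y)\prod_{i\text{ active}}(1+\theta^2+2\theta_{F,i})=(1+\theta^2)^{\lfloor\phi N\rfloor}\le e^{RN}.
\]
The last term of \eqref{eq:transfer} is therefore at most $1/N$. Together with \eqref{eq:ideal}, this proves $D_L(P_N,K)\ge Nw-o(N)$.
\end{proof}

\end{document}
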